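# Stabilizing Grand Cooperation via Sparse Cost Adjustment: A Layered Rounding Approach to Packing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost adjustment stabilizes an unbalanced cooperative game by changing its existing cost coefficients. In this paper, we ask how many of them must be changed. We study packing games in which $n$ players form disjoint teams of size at most a fixed $k$, so that there can be order $n^k$ coefficients. For every $\varepsilon>0$, we prove that each such game, whatever its weights, has an imputation blocked by only $O(n^{k-1+\varepsilon})$ teams. Consequently, given an optimal scheme that places every player in a team (one-player teams are allowed), one can find in polynomial time $O(n^{k-1+\varepsilon})$ changes under which (i) the game is balanced, (ii) the scheme remains optimal, and (iii) the total cost is unchanged. The exponent $k-1$ is best possible. For $k\ge3$, we also show that $\Omega((n/\log n)^k)$ changes can be necessary if the coefficients used by the scheme are frozen. The upper bound rests on an exact rounding theorem for fractional partitions that are spread out at every scale.

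**Keywords:** cooperative game • cost adjustment • inverse optimization • blocking coalition • packing game • hypergraph matching

## 1. Introduction

When a cooperative game has an empty core, every way of sharing the total cost gives some coalition a reason to leave. Liu, Qi, and Xu (2024) propose that an outside authority repair such a game by adjusting its cost coefficients. Their constrained inverse optimization problem (CIOP) seeks the adjustment of least weighted $L_1$ norm that makes the game balanced, makes a prescribed scheme optimal, and keeps the total cost in a prescribed range.

Their experiments also record the *number* of adjusted coefficients, which is at most 0.69% of all coefficients in their random matching games. This number matters in its own right, because each change, however small, may require a contract to be reopened. Is a sparse adjustment always available, and how sparse can it be? We determine the worst-case exponent for packing games, which extend the weighted matching game from pairs to teams of bounded size.

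### 1.1. Motivation Example

Minimizing the $L_1$ norm does not settle the question, even for pairs.

**Example 1.** Let $s\ge9$ be odd. On $s$ players, fix a Hamilton cycle and a player $o$. Give the cycle edges weight $1-1/(2s)$. Give all other pairs weight 1, after deleting from them a perfect matching of the players other than $o$. Take two copies of this graph, and join the two copies of $o$ by a bridge of weight $1/2$. The optimal scheme consists of the bridge and $s-1$ edges of weight 1.

With unit penalties and unchanged total cost, the unique optimal solution of the CIOP changes every coefficient outside the two cycles (Appendix B). Thus it changes all but $n=2s$ of $\Theta(n^2)$ coefficients. Our results show that $O(n^{1+\varepsilon})$ changes suffice.

### 1.2. Sparse Cost Adjustment and Earlier Work

Two lines of research are closely related to our study.

The first concerns blocking coalitions. Biró et al. (2012) show that minimizing the number of blocking pairs in a matching game is NP-hard, and Könemann et al. (2015) approximate this number in sparse graphs. Koh and Sanità (2020) stabilize weighted graphs by deleting vertices or edges. These studies deal with pairs and compare a solution with the optimum of the given instance. For larger coalitions, Balcan et al. (2015) and Fioravanti et al. (2023) measure instability by the fraction of coalitions that block, in learning and hedonic settings, respectively. For packing games (Deng et al. 1999) with $k\ge3$, we know of no published worst-case bound below the trivial order $n^k$.

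The second concerns hypergraph matchings. The nibble method (Rödl 1985, Kahn 1996) rounds a fractional matching with small codegrees to a nearly as large integral one. The strongest general bound of this kind that we know is due to Gould and Kelly (2025), and its guarantee on the number of leftover vertices is never below order $\sqrt n$. This is too coarse for our purpose, because one player can belong to order $n^{k-1}$ teams. We therefore develop a rounding method that produces an exact partition.

Our method borrows three general ideas. Reserving structure at decreasing scales, and reweighting edges to restore regularity, come from iterative absorption (Glock et al. 2023). Revealing a solution along a martingale is in the spirit of localization schemes (Chen and Eldan 2022). Bounding an inverse matrix by an explicit flow is Thomson's principle for electrical networks.

### 1.3. Contributions, Results, and Organization

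Our contributions are as follows.

First, we show that every packing game with teams of size at most $k$ has an imputation blocked by $O(n^{k-1+\varepsilon})$ teams (Theorem 4). For optimal schemes that cover all players, the worst-case number of coefficients to be adjusted is therefore $n^{k-1+o(1)}$ (Theorem 1 and Corollary 1).

Second, we show that for $k\ge3$ it is essential to reprice the at most $n$ teams that are actually used. If their coefficients are frozen, the worst case rises to $n^{k-o(1)}$ (Theorem 2).

Third, we prove the exact rounding result on which the upper bound rests (Theorem 3). It is needed only in the analysis. The adjustment itself is obtained from one linear program.

Section 2 formulates the problem, and Section 3 derives the bounds. Section 4 presents two applications, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Formulation for Sparse Cost Adjustment

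### 2.1. Preliminaries: Packing Game

Let $N$ be a set of $n$ players, and fix $k\ge2$. For a vector $\beta$, write $\beta(S)=\sum_{v\in S}\beta_v$. Let $\mathbf 1_S$ denote the incidence vector of $S$.

**Definition 1.** A *$k$-packing game* is given by a family $\mathcal E$ of nonempty sets of at most $k$ players, called *teams*, and costs $c_e\le0$ for $e\in\mathcal E$. Its characteristic function is

$$\pi(S;c)=\min\Big\{\sum_{e\in\mathcal E}c_ex_e:\ \sum_{e\in\mathcal E}x_e\mathbf 1_e\le\mathbf 1_S,\ x\in\{0,1\}^{\mathcal E}\Big\}.$$

We work with the weights $w=-c$, the total value $\nu=-\pi(N;c)$, and payoffs $\beta$, which are the negatives of cost shares. We put $w_{\{v\}}=0$ if $\{v\}$ is not a team.

An *imputation* is a vector $\beta$ with $\beta(N)=\nu$ and $\beta_v\ge w_{\{v\}}$ for all $v$. A team $e$ *blocks* $\beta$ if $\beta(e)<w_e$.

For weights of any sign, $\beta$ is a core payoff if and only if it distributes the total value, is nonnegative, and is blocked by no team. Necessity follows by considering single players and single teams. Sufficiency follows by summing over a packing.

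### 2.2. Formulation: Sparse Inverse Optimization Problem

Let $x^0$ be an optimal scheme for the grand coalition. We take the constraints of the CIOP with the total cost fixed at its original value, and we count the changes:

$$\text{S-CIOP}\qquad\min_{d\in\mathbb R^{\mathcal E}}\ |\{e:d_e\ne c_e\}|\quad\text{s.t.}\quad \mathrm{Core}(N,\pi(\cdot\,;d))\ne\emptyset,\quad d^Tx^0=\pi(N;d)=\pi(N;c).$$

If $d$ is feasible and $\beta$ is a core payoff of the adjusted game, then $\beta(N)=\nu$, and every team that blocks $\beta$ under the original weights has been adjusted.

Conversely, call $x^0$ *complete* if its teams cover $N$. When all singletons are teams, possibly of zero cost, any optimal scheme can be completed. Suppose that $x^0$ is complete and $\beta$ is an imputation. Set $d_e=-\beta(e)$ for the teams of $x^0$ and for the blocking teams, and set $d_e=c_e$ otherwise. Under $d$, no team blocks $\beta$, and $x^0$ has weight $\beta(N)=\nu$. Hence $x^0$ is optimal and $\beta$ is a core payoff. This gives Lemma 1.

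**Lemma 1.** *If $x^0$ is complete and some imputation is blocked by $b$ teams, then the S-CIOP has a feasible solution with at most $b+n$ changes.*

## 3. Solving the S-CIOP up to the Optimal Exponent

We first establish two lower bounds. We then state the rounding result and use it to analyze an algorithm.

### 3.1. Lower Bounds

Let $n>k$ be not divisible by $k$. Give every $k$-set weight 1 and every singleton weight 0, so that $\nu<n/k$. Let $\beta(N)=\nu$. We average over cyclic orders, as in Katona (1972).

In any cyclic order of the players, the $n$ intervals of length $k$ have average payoff $k\nu/n<1$, so one of them blocks $\beta$. In a uniformly random cyclic order, each interval is a uniformly random $k$-set. Hence at least a fraction $1/n$ of all $k$-sets block $\beta$, and Theorem 1 follows.

**Theorem 1.** *For every $n>k$ not divisible by $k$, there is a $k$-packing game with a complete optimal scheme for which every feasible solution of the S-CIOP makes at least $\binom nk/n$ changes.*

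The authority may prefer to leave the used coefficients alone, as in the motivating example of Liu et al. (2024). This restriction can be very costly.

**Theorem 2.** *Let $k\ge3$. For infinitely many $n$, there is a $k$-packing game with a unique optimal scheme $x^0$, which is complete, such that every feasible solution of the S-CIOP with $d_e=c_e$ on the teams of $x^0$ makes $\Omega((n/\log n)^k)$ changes.*

*Proof.* Let $g\ge k$ and $r=\lfloor\log_2g\rfloor+2$. The scheme $x^0$ consists of $r$ groups, each with $g$ disjoint teams of size $k$ and weight 1. Thus $n=krg$. Number the players of each team from 1 to $k$, and let $V_{i,a}$ be the class of players numbered $a$ in group $i$.

Add the following *extra* teams, each of weight $1+1/(rg)$:

- for $i<r$, all sets with one player from $V_{i,1}$ and $k-1$ players from $V_{i+1,2}$;
- all $k$-subsets of each *free* class, where the free classes are $V_{1,2}$, $V_{r,1}$, and all $V_{i,a}$ with $a\ge3$.

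A packing that does not cover $N$ has weight at most $(rg-1)(1+1/(rg))<rg$. Suppose that a packing covers $N$ and omits $t_i$ original teams of group $i$. Counting in $V_{i,1}$ and $V_{i+1,2}$ gives $t_{i+1}=(k-1)t_i$. Because $t_r\le g<2^{r-1}$, all $t_i$ vanish. Thus $x^0$ is the unique optimum.

Let $d$ be as in the theorem, and let $\beta$ be a core payoff of the adjusted game. Every original team receives exactly 1, and every unchanged extra team receives more than 1.

Suppose that fewer than $(g/k)^k$ coefficients are changed. Choose $k$ original teams at random from each group. An extra team meets $k$ distinct original teams, so it lies among the chosen players with probability at most $(k/g)^k$. Hence some choice contains no changed team.

For this choice, let $b_{i,a}$ be the mean payoff of the chosen players in $V_{i,a}$. Then

$$\sum_ab_{i,a}=1,\qquad b_{i,a}>1/k\ \text{ for free classes},\qquad b_{i,1}+(k-1)b_{i+1,2}>1\ \text{ for } i<r.$$

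If $b_{i,2}>1/k$, then $b_{i,1}<1/k$, and hence $b_{i+1,2}>1/k$ when $i<r$. Starting from the free class $V_{1,2}$, we obtain $b_{r,1}<1/k$. This contradicts the fact that $V_{r,1}$ is free. Therefore at least $(g/k)^k=\Omega((n/\log n)^k)$ coefficients are changed. ∎

### 3.2. Rounding Conditions

Fix an integer $L\ge2$. From now on, $n$ is sufficiently large, and constants in $O(\cdot)$ depend only on $k$ and $L$. Put

$$R=\lfloor n^{1/L}\rfloor,\qquad K=R^{k+1},\qquad p_j=R^{-j}\quad(0\le j\le L).$$

Note that $1\le np_L\le2^L$.

A *column* is a nonempty set of at most $k$ players together with a *layer* $j\in\{0,\dots,L\}$. We use one symbol for a column and its set. A vector $x\ge0$ on the columns is a *fractional partition* of $U\subseteq N$ if $\sum_fx_f\mathbf 1_f=\mathbf 1_U$.

**Definition 2.** A fractional partition $x$ of $N$ is *layered* if the following conditions hold.

- **(L1)** For $j\ge1$, the layer-$j$ columns containing any given player have total weight at least $p_j$.
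- **(L2)** For $j\ge0$, layer $j$ has total weight at most $np_j$.
- **(L3)** Each column $f$ of layer $j<L$ with $|f|\ge2$ satisfies $x_f\le kp_j^2/(Kn^{|f|-2})$. Layer $L$ is supported on singletons.

Higher layers are lighter but more widely spread. They absorb the obstructions, such as divisibility, that lower layers leave behind.

**Theorem 3.** *Let $n\ge n_0(k,L)$, let $x$ be layered, and let $\sigma$ be any nonnegative cost vector on the columns. Then $N$ can be partitioned into columns from the support of $x$ with total cost at most $8\sigma^Tx$.*

The proof is given in Appendix A.

### 3.3. Solution Algorithm Based on a Linear Program

Let $\mathcal F$ consist of all teams and all singletons. Define capacities $b_{j,f}=\infty$ for $|f|=1$. For $|f|\ge2$, put $b_{j,f}=p_j^2/(Kn^{|f|-2})$ if $j<L$, and $b_{L,f}=0$.

We use variables $z^0_f$ for $f\in\mathcal F$, and $z_f^{v,j}$ for $v\in f$ and $1\le j\le L$. Writing $X_f=z_f^0+\sum_{v\in f}\sum_jz_f^{v,j}$, we consider

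$$\begin{aligned}\text{LP}\qquad\max\ &\sum_{f\in\mathcal F}w_fX_f\\ \text{s.t. }&\sum_{f\ni v}X_f=1,&&\forall v\in N,&&(1a)\\ &\sum_{f\ni v}z_f^{v,j}=p_j,&&\forall v\in N,\ 1\le j\le L,&&(1b)\\ &0\le z_f^0\le b_{0,f},\quad 0\le z^{v,j}_f\le b_{j,f}.&&&&(1c)\end{aligned}$$

The program is bounded, and singletons alone give a feasible solution. Take an optimal solution $z$, with optimal dual multipliers $y_v$ for (1a) and $-r_{v,j}$ for (1b). Put $s_f=y(f)-w_f$ and $r^+_{v,j}=\max\{r_{v,j},0\}$.

The reduced profits of $z_f^0$ and $z_f^{v,j}$ are $-s_f$ and $r_{v,j}-s_f$. A variable is zero when its reduced profit is negative, and is at capacity when its reduced profit is positive. This yields three facts.

- **(F1)** We have $y_v-r^+_{v,j}\ge w_{\{v\}}$ for all $v$ and $j$, because singletons have no capacity limit.
- **(F2)** If $z^0_f>0$, then $s_f\le0$. If $z_f^{v,j}>0$, then $s_f\le r_{v,j}$.
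- **(F3)** At most $Kn^{k-1}$ teams have $s_f<0$. For each $v$ and $j$, only $O(Kn^{k-2}/p_j)$ teams containing $v$ have $s_f<r_{v,j}$.

To verify (F3), note that the relevant variables are at capacity, while their total is at most $n$ in the first case and at most $p_j$ in the second. For $j=L$, the stated bound follows simply by counting all teams containing $v$.

Thus $r^+_{v,j}$ is an amount by which the payoff of $v$ can be lowered without creating many blocking teams. Algorithm 1 lowers a suitable number of payoffs.

**Algorithm 1** (Finding an Imputation with Few Blocking Teams)

*Step 1.* Solve LP and obtain $y$ and $r$.

*Step 2.* Choose a layer $j\in\{1,\dots,L\}$ that maximizes $B_j=p_j\sum_vr^+_{v,j}$. Let $S$ consist of the $m=\lceil8kLnp_j\rceil$ players with the largest values $r^+_{v,j}$.

*Step 3.* Set $\beta_v=y_v-r^+_{v,j}/k$ for $v\in S$, and $\beta_v=y_v$ otherwise.

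*Step 4.* Add $\nu-\beta(N)$ to the payoff of one player, and return $\beta$.

Here $m\le n$ because $n$ is large. By (F1), Step 3 gives $\beta_v\ge w_{\{v\}}$. We next show that the amount added in Step 4 is nonnegative.

Give the column $f$ of layer 0 the weight $z_f^0$, and give the column $f$ of layer $\ell\ge1$ the weight $\sum_{v\in f}z_f^{v,\ell}$. By (1a)–(1c), this defines a layered fractional partition $x$. Put $\sigma_f=\max\{s_f,0\}$. By (F2) and (1b),

$$\sigma^Tx\le\sum_{\ell=1}^L B_\ell\le LB_j.$$

Theorem 3 gives a partition $\mathcal P$ of $N$ into members of $\mathcal F$ with cost at most $8LB_j$. Therefore

$$\nu\ge\sum_{f\in\mathcal P}w_f=y(N)-\sum_{f\in\mathcal P}s_f\ge y(N)-8LB_j.$$

On the other hand, Step 3 lowers the total payoff by at least $\frac{m}{kn}\sum_vr^+_{v,j}\ge8LB_j$. Hence $\beta(N)\le\nu$ after Step 3, and the algorithm returns an imputation.

Finally, suppose that a team $f$ blocks the returned imputation. Then

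$$s_f<\frac1k\sum_{v\in f\cap S}r^+_{v,j}.$$

Since $|f|\le k$, either $s_f<0$, or $s_f<r_{v,j}$ for some $v\in f\cap S$. By (F3) and $m=O(np_j)$, the number of blocking teams is at most

$$Kn^{k-1}+m\cdot O(Kn^{k-2}/p_j)=O\big(n^{k-1+(k+1)/L}\big).$$

We now take $L\ge(k+1)/\varepsilon$. For bounded $n$, any imputation will do. We have thus obtained our main result.

**Theorem 4.** *For every $k\ge2$ and $\varepsilon>0$, there is a constant $A_{k,\varepsilon}$ such that every $k$-packing game with $n$ players has an imputation blocked by at most $A_{k,\varepsilon}n^{k-1+\varepsilon}$ teams. For fixed $k$ and $\varepsilon$ and rational costs, such an imputation can be computed in polynomial time when $\nu$ is given.*

Combining Theorem 4 with Lemma 1 and Theorem 1 gives the following.

**Corollary 1.** *Fix $k\ge2$ and $\varepsilon>0$. Given a $k$-packing game and a complete optimal scheme, one can find in polynomial time a feasible solution of the S-CIOP with $O(n^{k-1+\varepsilon})$ changes. The exponent $k-1$ cannot be lowered.*

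## 4. Applications to Two Games

### 4.1. Weighted Matching Game

The weighted matching game is the case $k=2$. If the optimal matching is perfect, Corollary 1 stabilizes the game with $O(n^{1+\varepsilon})$ changes and no subsidy. This covers Example 1. It also covers every complete graph of even order with positive weights, which is the setting of the matching experiments of Liu et al. (2024).

### 4.2. Vehicle Routing Game with Short Routes

Consider the set partitioning formulation of the vehicle routing game (Göthe-Lundgren et al. 1996). Each feasible route $e$ serves at most $k$ customers and has a price $c_e$, and all single-customer routes are feasible. A coalition pays for a cheapest partition of itself into routes. The adjustable coefficients are the route prices.

Define the savings $w_e=\sum_{v\in e}c_{\{v\}}-c_e$, and take the routes with $w_e\ge0$ as teams. Let $\beta$ be the imputation from Theorem 4, and put $\alpha_v=c_{\{v\}}-\beta_v$. Then $\alpha(N)$ is the optimal total cost, and $\alpha(e)>c_e$ only for blocking teams. Resetting the prices of those routes, and of the routes in an optimal plan, to $\alpha(e)$ gives the following result.

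**Corollary 2.** *Fix $k$ and $\varepsilon>0$. For any optimal plan, changing $O(n^{k-1+\varepsilon})$ route prices makes the game balanced while preserving the total cost and the optimality of the plan. The adjusted game has a core allocation in which no customer pays more than its original stand-alone cost.*

## 5. Conclusion

For packing games with teams of size at most $k$ and a complete optimal scheme, the worst-case number of coefficients that must be adjusted is $n^{k-1+o(1)}$. For $k\ge3$, it becomes $n^{k-o(1)}$ when the used coefficients are frozen.

Three questions remain for $k\ge3$. First, we do not know whether the factor $n^\varepsilon$ can be replaced by a logarithmic one. Second, Corollary 1 does not treat schemes that leave players uncovered when those players have no stand-alone coefficient to adjust. Third, our coefficients belong to teams. Formulations in which many teams share a coefficient, such as arc costs in routing, require a separate study.

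## Appendix A. Proof of Theorem 3

We select columns one at a time, working through the layers in order. After each selection we reweight the remaining columns so that they form an exact fractional partition of the remaining players. Sections A.1 and A.2 show that the reweighting is small. Section A.3 shows that its accumulated effect is also small.

### A.1. An Energy Bound

Let $x\ge0$ be supported on columns inside $U\subseteq N$. Let $D_j(v)$ be the weight of the layer-$j$ columns containing $v$. For $u\ne v$, let $C_j(u,v)$ be the weight of those containing both $u$ and $v$.

We regard $D_j$ as a diagonal matrix and $C_j$ as a matrix with zero diagonal. Put $D=\sum_jD_j$ and $C=\sum_jC_j$, and define

$$G_j=D_j+C_j,\qquad G=D+C=\sum_fx_f\mathbf 1_f\mathbf 1_f^T.$$

For $0\le i<L$ and small $\theta>0$, call $x$ *$(i,\theta)$-regular* if the following hold for all players $v$ and $u\neq v$ of $U$.

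- **(R1)** $1/2\le D(v)\le1$, $D_j(v)>0$ for $j>i$, and $C_L=0$.
- **(R2)** $C(u,v)\le\theta D_{i+1}(v)$.
- **(R3)** $C_j(u,v)\le\theta D_j(u)\min\{D_j(v),D_{j+1}(v)\}$ for $i<j<L$.

In this case $G\succeq D_L$ is positive definite. Write $\|g\|_*^2=g^TG^{-1}g$.

**Lemma 2.** *Let $x$ be $(i,\theta)$-regular.*

*(i) If $\|g\|_1=O(1)$ and $|g(v)|=O(\theta)D_{i+1}(v)$ for all $v$, then $\|g\|_*^2=O(\theta)$.*

*(ii) For every $v\in U$, we have $\|C\mathbf 1_{\{v\}}\|_*^2=O(\theta)$ and $\|\mathbf 1_{\{v\}}\|_*=O(1)$.*

*Proof.* Put $g_{i+1}=g$. For $i<j\le L$, define $\psi_j=D_j^{-1}g_j$ and $g_{j+1}=C_j\psi_j$. Then $g_j=G_j\psi_j-g_{j+1}$ and $g_{L+1}=0$.

Since $\sum_vC_j(u,v)\le(k-1)D_j(u)$, we have $\|g_{j+1}\|_1\le(k-1)\|g_j\|_1$. For $j<L$, condition (R3) gives $|g_{j+1}(v)|\le\theta D_{j+1}(v)\|g_j\|_1$. Thus $\|g_j\|_1=O(1)$ and $\|\psi_j\|_\infty=O(\theta)$ for all $i<j\le L$.

Because $0\preceq G_j\preceq G$ and $G_j\preceq kD_j$,

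$$\|G_j\psi_j\|_*^2\le\psi_j^TG_j\psi_j\le k\,\psi_j^Tg_j=O(\theta).$$

The triangle inequality now proves (i).

By (R2), the vector $C\mathbf 1_{\{v\}}$ satisfies the hypothesis of (i). Also, $D(v)\mathbf 1_{\{v\}}=G\mathbf 1_{\{v\}}-C\mathbf 1_{\{v\}}$ and $\|G\mathbf 1_{\{v\}}\|_*^2=D(v)\le1$. This proves (ii). ∎

### A.2. Selecting One Column

**Lemma 3.** *Let $x$ be an $(i,\theta)$-regular fractional partition of $U$, with $\theta$ sufficiently small. There are numbers $\delta_f^e$, defined for disjoint columns $e,f\subseteq U$ and depending smoothly on $x$, such that:*

*(i) for each $e$, the weights $x_f(1+\delta^e_f)$ form a fractional partition of $U\setminus e$;*

*(ii) $|\delta_f^e|=O(\sqrt\theta)$;*

*(iii) for each $f$, $\sum_{e:\,e\cap f=\emptyset}x_e(\delta_f^e)^2=O(\theta)$.*

*Proof.* Fix $e$, and delete its players and all columns meeting it. By (R2) and (R3), each remaining $D(v)$, and each $D_j(v)$ with $j>i$, loses at most a fraction $k\theta$. Hence the remaining system is $(i,4\theta)$-regular. Let $G^e$ be its matrix.

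Let $g(v)$ be the total weight lost at $v\in U\setminus e$. Then $g(v)\le k\theta D_{i+1}(v)$ and $\|g\|_1\le k^2$. Define

$$\phi=(G^e)^{-1}g,\qquad\delta_f^e=\phi(f)=\sum_{v\in f}\phi_v.$$

Lemma 2, applied to the remaining system, and the Cauchy–Schwarz inequality give $\|\phi\|_\infty=O(\sqrt\theta)$. This proves (ii), and shows that the new weights are nonnegative. The equation $G^e\phi=g$ says that the lost weight is restored exactly, which proves (i).

To prove (iii), extend $\phi$ by the value $-1$ on $e$. For columns $h$ meeting $e$, put

$$\rho_h=\phi(h)+1=1-|h\cap e|+\phi(h\setminus e).$$

The columns meeting $e$ have total weight at most $k$. Those meeting it in at least two players have total weight $O(\theta)$, by (R2). Therefore

$$\sum_{h\cap e\ne\emptyset}x_h\rho_h^2=O(\theta).\tag{2}$$

Subtracting $\sum_hx_h\mathbf 1_h=\mathbf 1_U$ from the equation in (i) yields

$$G\phi=-\mathbf 1_e+\sum_{h\cap e\ne\emptyset}x_h\rho_h\mathbf 1_h.$$

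Write $\Gamma(f,h)=\mathbf 1_f^TG^{-1}\mathbf 1_h$, and multiply this identity by $\mathbf 1_f^TG^{-1}$. By (2) and the Cauchy–Schwarz inequality,

$$(\delta_f^e)^2\le2\,\Gamma(f,e)^2+O(\theta)\sum_{h\cap e\ne\emptyset}x_h\Gamma(f,h)^2.\tag{3}$$

Multiply (3) by $x_e$ and sum over all $e$ disjoint from $f$. The columns meeting any given $h$ have weight at most $k$, and

$$\sum_hx_h\Gamma(f,h)^2=\|\mathbf 1_f\|_*^2=O(1).$$

Hence the second term of (3) contributes $O(\theta)$.

For the first term, $G=I+C$ gives $G^{-1}=I-G^{-1}C$. Thus $\Gamma(f,e)=-\mathbf 1_e^TG^{-1}C\mathbf 1_f$ when $e\cap f=\emptyset$, and

$$\sum_{e\cap f=\emptyset}x_e\Gamma(f,e)^2\le\|C\mathbf 1_f\|_*^2=O(\theta)$$

by Lemma 2(ii). ∎

### A.3. The Rounding Process

**Definition of the process.** The state is a fractional partition $x$ of $N$. It gives weight 1 to the columns selected so far, and restricts to a fractional partition of the set $U$ of uncovered players. Initially $U=N$, and $x=x(0)$ is the given layered vector.

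For $e\subseteq U$, let $x^e$ be the state obtained by selecting $e$, setting the other columns that meet $e$ to zero, and reweighting as in Lemma 3.

Put $T=(2k+5)\ln n$. Phase $i$, for $0\le i<L$, occupies the time interval $[iT,(i+1)T)$. During phase $i$, let $\mathcal A$ be the set of layer-$i$ columns inside $U$. For each $e\in\mathcal A$, the state jumps to $x^e$ at rate $x_e$. Between jumps it follows

$$\dot x=\sum_{e\in\mathcal A}x_e(x-x^e).\tag{4}$$

Both motions preserve the partition equations, and zero weights remain zero. There are at most $n$ jumps. The drift (4) compensates the jumps, so $x(t)$ is a martingale. We will stop the process before regularity can fail.

For $v\in U$, define

$$a_v=\sum_{e\in\mathcal A,\,e\ni v}x_e,\qquad \Lambda_v(t)=\exp\int_0^ta_v\,ds\ \ge1.$$

Let $\tau_j(t)$ be the time spent in phase $j$ up to time $t$, with $\tau_L=0$. For predictable quantities $\xi^e$, define the *error process*

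$$Z(t)=\sum_{\text{jumps up to }t}\ln(1+\xi^e)-\int_0^t\sum_{e\in\mathcal A}x_e\xi^e\,ds,$$

where $e$ in the first sum is the column selected at the jump. We use two kinds of error processes.

*Column errors.* For a column $f$ of layer $j$ with $x_f(0)>0$, let $\xi^e=\delta_f^e$ if $e\cap f=\emptyset$, and $\xi^e=0$ otherwise. Freeze the resulting process $Z_f$ once $f\not\subseteq U$. Until then, (4) reads

$$\frac{\dot x_f}{x_f}=\sum_{e\in\mathcal A,\,e\cap f\ne\emptyset}x_e-\mathbf 1[f\in\mathcal A]-\sum_{e\in\mathcal A}x_e\xi^e.$$

The first sum is at most $\sum_{v\in f}a_v$. Hence

$$x_f(t)\le x_f(0)\exp\big(Z_f(t)-\tau_j(t)\big)\prod_{v\in f}\Lambda_v(t).\tag{5}$$

*Degree errors.* Fix a player $v$ and a layer $j\ge1$. For $e\not\ni v$, let $\xi^e$ be the relative change in $D_j(v)$ caused by selecting $e$. For $e\ni v$, let $\xi^e=0$. Freeze the resulting process $Z_{v,j}$ when $v$ leaves $U$ or phase $j$ begins.

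Before that time, selecting a column $e\ni v$ would set $D_j(v)$ to zero. Thus (4) gives $\dot D_j(v)/D_j(v)=a_v-\sum_{e\in\mathcal A}x_e\xi^e$, and

$$D_j(v)(t)=D_j(v)(0)\,\Lambda_v(t)\exp\big(Z_{v,j}(t)\big).\tag{6}$$

We stop at time $LT$, or earlier if some error process has absolute value at least $1/4$, or some layer $j$ has total weight at least $8(L+1)np_j$. Selected columns are included in this weight. We call either of the last two events a *failure*.

**Regularity before failure.** Consider a time in phase $i$ before failure. By (6) and (L1),

$$D_j(v)\ge p_j\Lambda_v/2\qquad(v\in U,\ j>i).\tag{7}$$

Since $D_{i+1}(v)\le1$, it follows that

$$\Lambda_v\le2/p_{i+1}\le2n.\tag{8}$$

For $j<i$ we have $\tau_j=T$. There are $O(n^k)$ columns, so by (5) and (8), the columns of these finished layers inside $U$ have total weight

$$O(n^{2k})\exp(-T)\le n^{-4}.\tag{9}$$

Together with the bounds on the layer weights, this gives $|U|=\sum_{f\subseteq U}|f|x_f=O(np_i)$.

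For $j\ge i$, we now combine (5), (8), and (L3), summing over the possible column sizes $q$:

$$C_j(u,v)\le\frac{2kp_j^2\Lambda_u\Lambda_v}{K}\sum_{q=2}^k\Big(\frac{2|U|}{np_{i+1}}\Big)^{q-2}=O(R^{-3})\,p_j^2\Lambda_u\Lambda_v.\tag{10}$$

By (7), this implies (R3) with parameter $O(R^{-2})$. Summing (10) over $j\ge i$ and using (7)–(9), we also obtain

$$C(u,v)\le O(R^{-3})p_i^2\Lambda_u\Lambda_v+n^{-4}=O(R^{-1})\,p_{i+1}\Lambda_v=O(R^{-1})\,D_{i+1}(v).$$

Hence the state on $U$ is $(i,\theta)$-regular with $\theta=\kappa/R$, where $\kappa$ depends only on $k$ and $L$. In particular, the process is well defined and nonnegative up to and including its stopping time.

**Probability of failure.** We claim that, before failure, every error process satisfies

$$|\xi^e|=O(\sqrt\theta),\qquad\sum_{e\in\mathcal A}x_e(\xi^e)^2=O(\theta).\tag{11}$$

For column errors, this is Lemma 3.

For a degree error, put $\omega_f=x_f/D_j(v)$ on the layer-$j$ columns containing $v$. These numbers sum to one. For $e\not\ni v$,

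$$\xi^e=-\gamma_e+\sum_{f\cap e=\emptyset}\omega_f\delta_f^e,\qquad\text{where }\ \gamma_e=\sum_{f\cap e\ne\emptyset}\omega_f.$$

By (R3), or by $C_L=0$ when $j=L$, we have $\gamma_e\le k\theta$. Exchanging the order of summation gives $\sum_ex_e\gamma_e\le k$. Hence $\sum_ex_e\gamma_e^2\le k^2\theta$. The other term of $\xi^e$ satisfies (11) by Lemma 3 and Jensen's inequality. This proves the claim.

For $\lambda=\pm\theta^{-1/4}$, the process

$$\exp\Big(\lambda Z(t)-\int_0^t\sum_{e\in\mathcal A}x_e\big[(1+\xi^e)^\lambda-1-\lambda\xi^e\big]\,ds\Big)$$

is a nonnegative martingale starting at 1, because its drift compensates its jumps. By (11), the bracket is $O(\lambda^2(\xi^e)^2)$, so the integral is $O(\sqrt\theta\,\ln n)=o(1)$. The maximal inequality for nonnegative martingales gives

$$\Pr\Big(\sup_t|Z(t)|\ge1/4\Big)\le2\exp\big(-\theta^{-1/4}/4+o(1)\big).$$

There are $O(n^k)$ error processes, and $\theta=O(n^{-1/L})$. Thus the probability that any of them causes a failure is $o(1)$.

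Each layer weight is also a nonnegative martingale. By (L2) and the same inequality, the layer weights cause a failure with probability at most $1/8$.

**The partition.** The cost $\sigma^Tx(t)$ is a nonnegative martingale. At the stopping time, it exceeds $4\sigma^Tx(0)$ with probability at most $1/4$. Hence some outcome reaches time $LT$ without failure and has $\sigma^Tx(LT)\le4\sigma^Tx(0)$.

At that time, (8) holds with $i=L-1$, and (9) applies to all layers below $L$. Every player still in $U$ therefore has weight at least $1/2$ on its layer-$L$ singleton. The selected columns and these singletons partition $N$. They lie in the support of $x(0)$, and their total cost is at most $2\sigma^Tx(LT)\le8\sigma^Tx(0)$. ∎

## Appendix B. Verification of Example 1

In each copy, the unit-weight edges on the players other than $o$ have minimum degree at least $s-5\ge(s-1)/2$, so they contain a perfect matching. Hence the stated scheme exists. It is optimal, with $\nu=s-1/2$, because a matching has at most $(s-1)/2$ edges inside each copy.

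Let $w'$ be the weights of any feasible adjustment, and let $\beta$ be a core payoff under $w'$. Then $w'_e\le\beta(e)$ for all $e$, with equality on the scheme.

Put $t_e=1$ on unit-weight edges, $t_e=1/2$ on cycle edges, and $t_e=-1$ on the bridge. These numbers sum to $s-3$ at every player. A termwise comparison gives

$$\sum_e|w_e-w'_e|\ge\sum_et_e\big(w_e-\beta(e)\big)=t^Tw-(s-3)\nu.$$

Equality is attained by setting every weight to $\nu/s$, with $\beta$ uniform.

Conversely, equality forces $\beta(e)=w'_e=w_e=\nu/s$ on every cycle edge, and $w'_e=\beta(e)$ on every other edge. Because the cycles are odd and cover all players, $\beta$ is uniform. Thus the optimal adjustment is unique, and it changes every coefficient outside the cycles. ∎
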